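\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\title{A Volume Proof of the Tail Bounds for Quantile Estimators in Stable Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
{\em Stable random projections} compress high-dimensional data so that the $l_\alpha$ distances, $0<\alpha\leq2$, can be recovered from a sample quantile. Li (2008) proved exponential tail bounds for this estimator, found the limits of their constants, and deduced an explicit sample complexity bound.

We prove all three statements with one \textbf{\em stretch} of the unit cube and one application of the mean value theorem. No concentration inequality is quoted. The stretch enlarges a tail event by at least the reciprocal of Li's bound. It sends the two tails onto complementary parts of the cube, which also removes the factor $2$ from the two-sided bound. The volume factor is the likelihood ratio in a known proof of Chernoff's bound, so the saving over that proof lies in the steps around this inequality.
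\end{abstract}

\section{Introduction}

{\em Stable random projections} \cite{Indyk} replace each point of a large data set by a short sketch, from which distances are later estimated. Li \cite{Li} determined how long the sketch should be when the estimate is a sample quantile. This note gives a short, self-contained proof of that result, Lemmas 3 and 4 of \cite{Li}, for every $\alpha$, every quantile and every sketch length.

\subsection{Pairwise Distances}

The data are the $n$ rows of a matrix $\mathbf{A}\in\mathbb{R}^{n\times D}$. Fix $0<\alpha\leq2$. Following \cite{Li}, we measure the distance between rows $a$ and $b$ by
\[
d=\sum_{i=1}^D|a_i-b_i|^\alpha .
\]
The aim is to recover all $\binom n2$ distances within a factor $1\pm\epsilon$.

\subsection{Stable Random Projections}

Let $S(\alpha,d)$ be the law with characteristic function $\exp(-d|t|^\alpha)$. The sketches are the rows of $\mathbf{AR}$, where $\mathbf{R}\in\mathbb{R}^{D\times k}$ has independent $S(\alpha,1)$ entries. Multiplying characteristic functions shows that the coordinates $x_1,\dots,x_k$ of $(a-b)\mathbf{R}$ are independent with law $S(\alpha,d)$. If $d>0$, then $x_j/d^{1/\alpha}\sim S(\alpha,1)$.

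Write $F$ and $f$ for the distribution function and density of $S(\alpha,1)$. We need only the standard fact, implicit in \cite{Li}, that {\em $f$ is even, continuous and strictly positive}. The first two properties follow from Fourier inversion. The third holds because $S(\alpha,1)$ is a scale mixture of centered normal laws \cite[Section 1.3]{ST}.

\section{The Statistical Estimation Problem}

Fix $0<q<1$ and let $Q(y)$ be the $\lceil qk\rceil$th smallest coordinate of $y\in\mathbb{R}^k$. Other conventions for the sample quantile are treated in Section \ref{sec_conv}. The estimator analyzed in \cite{Li} is
\begin{equation}\label{eqn_est}
\hat d=\left(\frac{Q(|x_1|,\dots,|x_k|)}{W}\right)^{\alpha},
\qquad W=F^{-1}\left(\frac{q+1}{2}\right)>0 .
\end{equation}
The problem is to bound the probability that $\hat d/d$ is far from $1$.

\subsection{Several Previous Proofs}

Li \cite{Li} expresses each tail through the empirical distribution function, which is a scaled binomial variable. The proof then quotes the two binomial bounds of Chernoff \cite{Chernoff}, converts their parameters, and obtains the limit of the constants by L'Hospital's rule.

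To be self-contained, that route must include a proof of Chernoff's bound. Mulzer \cite{Mulzer} surveys five. The moment method, Chv\'atal's method and the Impagliazzo--Kabanets method each optimize an auxiliary parameter. A proof through differential privacy gives a weaker exponent.

The simplest we know is the remaining one, the {\em encoding argument} \cite[Section 3.4]{Mulzer}; see also \cite{MMR,Chen}. It assigns a second weight to every string of coin tosses, bounds the ratio of the two weights on the upper tail, and applies a Markov-type lemma. The lower tail follows by exchanging heads and tails.

\subsection{Our Proposed Proof}

A sample quantile commutes with increasing maps of the data. We use this twice. The first map turns the sample into a uniform point of the unit cube, so that probabilities become volumes. The second moves the error threshold to $q$, and in doing so it enlarges the tail event.

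Compared with Li's reduction followed by the encoding argument, this has two advantages.
\begin{enumerate}
\item The binomial law, the second weight function and the Markov-type lemma are replaced by the formula for the volume of a box.
\item One computation covers both tails and their sum, and the two-sided bound comes out smaller by a factor of $2$.
\end{enumerate}
The one algebraic inequality in our proof also occurs in the encoding argument. The gain over that route is therefore modest, and we do not claim a shorter proof of the one-sided binomial bound taken by itself.

\section{The Quantile Estimator}

For $t>0$ and $0<p<1$, put
\[
H(t)=2F\big(t^{1/\alpha}W\big)-1,\qquad
K(p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]
For $d>0$, $H$ is the distribution function of $|x_j|^\alpha/(dW^\alpha)$. It is continuous and strictly increasing, and
\begin{equation}\label{eqn_H}
H(1)=q,\qquad H'(1)=\frac{2Wf(W)}{\alpha}.
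\end{equation}
Define $G_{R,q}$ for $\epsilon>0$, and $G_{L,q}$ for $0<\epsilon<1$, by
\[
\frac{\epsilon^2}{G_{R,q}}=K\big(H(1+\epsilon)\big),\qquad
\frac{\epsilon^2}{G_{L,q}}=K\big(H(1-\epsilon)\big).
\]
These are exactly the constants of \cite{Li}, where $H(1+\epsilon)$ and $H(1-\epsilon)$ are written $2F_R-1$ and $2F_L-1$.

\subsection{Error (Tail) Bounds}

\begin{lemma}\label{lem_bounds}
Let $0<\alpha\leq2$, $0<q<1$, $k\geq1$ and $d>0$. Put $\theta=\mathbf{Pr}(\hat d\leq d)$. Then
\begin{align}
\mathbf{Pr}\big(\hat d\geq(1+\epsilon)d\big)&\leq(1-\theta)\exp\left(-k\frac{\epsilon^2}{G_{R,q}}\right),&&\epsilon>0,\label{eqn_right}\\
\mathbf{Pr}\big(\hat d\leq(1-\epsilon)d\big)&\leq\theta\exp\left(-k\frac{\epsilon^2}{G_{L,q}}\right),&&0<\epsilon<1.\label{eqn_left}
\end{align}
The constants $G_{R,q}$ and $G_{L,q}$ are positive and finite, and
\begin{equation}\label{eqn_limit}
\lim_{\epsilon\to0+}G_{R,q}=\lim_{\epsilon\to0+}G_{L,q}=\frac{q(1-q)\alpha^2/2}{f^2(W)\,W^2}.
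\end{equation}
\textbf{Proof:} See Appendix \ref{app_bounds}. $\Box$
\end{lemma}

Dropping the factors $\theta$ and $1-\theta$ gives \cite[Lemma 3]{Li}.

\subsection{Sample Complexity}

Since the two factors add up to $1$, the value of $\theta$ is never needed.

\begin{lemma}\label{lem_sample}
Let $n\geq2$, $0<\epsilon<1$, $0<\delta<1$ and $G=\max\{G_{R,q},G_{L,q}\}$. Every pair with $d>0$ satisfies
\begin{equation}\label{eqn_two}
\mathbf{Pr}\big(|\hat d-d|\geq\epsilon d\big)\leq\exp\left(-k\frac{\epsilon^2}{G}\right).
\end{equation}
If
\[
k\geq\frac{G}{\epsilon^2}\left(\log\binom n2-\log\delta\right),
\]
then with probability at least $1-\delta$ the estimator (\ref{eqn_est}) is within a factor $1\pm\epsilon$ of the true distance for all pairs simultaneously. For $\epsilon\geq1$ the same holds with $G=G_{R,q}$.

\noindent\textbf{Proof:} See Appendix \ref{app_sample}. $\Box$
\end{lemma}

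This implies \cite[Lemma 4]{Li}, which asks for $k\geq\frac{G}{\epsilon^2}(2\log n-\log\delta)$.

\subsection{Other Sample Quantiles}\label{sec_conv}

The paper \cite{Li} does not fix a convention for the sample quantile. Call $z$ a {\em sample $q$-quantile} if at least $qk$ of the $|x_j|$ are at most $z$, and at least $(1-q)k$ of them are at least $z$. This determines $z$ unless $qk$ is an integer. In that case it allows, for example, the average of two adjacent order statistics. Li's bounds hold under every such convention.

\begin{lemma}\label{lem_conv}
Let $\hat d$ be formed from any measurable choice of sample $q$-quantile. Then (\ref{eqn_right}) and (\ref{eqn_left}) hold with the factors $1-\theta$ and $\theta$ replaced by $1$. The all-pairs guarantee of Lemma \ref{lem_sample} holds for $k\geq\frac{G}{\epsilon^2}(2\log n-\log\delta)$.

\noindent\textbf{Proof:} See Appendix \ref{app_conv}. $\Box$
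\end{lemma}

\section{The Related Work}

Indyk \cite{Indyk} introduced the median estimator for stable sketches. The bounds for general $q$ and $\alpha$, their constants and the limit (\ref{eqn_limit}) are due to Li \cite{Li}. That paper also computes the asymptotic variance and uses it to choose $q$. Those results are separate from the tail bounds, and we neither use nor reprove them.

The closest proofs are the encoding argument and Chen's likelihood ratio method \cite{Chen}. Mulzer \cite{Mulzer} attributes the former to discussions with Devroye, Lugosi and Morin. The boxes in Appendix \ref{app_bounds} correspond to its bit strings, and the volume factor (\ref{eqn_factor}) is its ratio of weights. Our stretch carries out that change of measure by moving the sample points.

Keeping a probability in front of the exponential also has precedents. Chen \cite[Theorem 1]{Chen} retains the probability of the event under the second measure, and the factors $\theta$ and $1-\theta$ can be derived from that theorem as well. Henzi and D\"umbgen \cite[Proposition 3.1]{HD} have complementary factors of the same kind, with different exponents, for beta distributions. These include the laws of uniform order statistics.

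\section{Conclusion}

The tail bounds for the quantile estimator come from a comparison of volumes. Moving the error threshold $p$ to $q$ enlarges a tail event by a factor of at least $e^{kK(p)}$, and the two enlarged events partition the unit cube. The argument applies to any scale family with a continuous, strictly increasing distribution function. The limit of the constants needs, in addition, only a positive derivative at the chosen quantile.

\appendix

\section{Proof of Lemma \ref{lem_bounds}}\label{app_bounds}

The point $u$ with coordinates $u_j=H\big(|x_j|^\alpha/(dW^\alpha)\big)$ is uniform on $(0,1)^k$, and $Q(u)=H(\hat d/d)$. In particular, $\{Q\leq q\}$ has volume $\theta$. The level sets of $Q$ have volume zero, so the probability to be bounded is the volume of
\begin{align*}
E&=\{Q\leq p\},\quad p=H(1-\epsilon)<q&&\text{(left tail)},\\
\text{or}\quad E&=\{Q>p\},\quad p=H(1+\epsilon)>q&&\text{(right tail)}.
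\end{align*}

Stretch every axis, mapping $(0,p]$ linearly onto $(0,q]$ and $(p,1)$ linearly onto $(q,1)$, in increasing order. This sends $\{Q\leq p\}$ onto $\{Q\leq q\}$ and $\{Q>p\}$ onto $\{Q>q\}$. So the image of $E$ has volume $\theta$ for the left tail and $1-\theta$ for the right tail.

Cutting every axis at $p$ divides the cube into $2^k$ boxes. If a box has $N$ of its sides equal to $(0,p]$, the stretch multiplies its volume by
\begin{equation}\label{eqn_factor}
\left(\frac qp\right)^{N}\left(\frac{1-q}{1-p}\right)^{k-N}
=e^{kK(p)}\left(\frac{q(1-p)}{p(1-q)}\right)^{N-qk}.
\end{equation}
Now $Q\leq p$ exactly when $N\geq qk$. Hence $E$ is a union of boxes with $(N-qk)(q-p)\geq0$, and for these the last factor in (\ref{eqn_factor}) is at least $1$. The image of $E$ thus has volume at least $e^{kK(p)}\,\mathrm{vol}(E)$. This proves (\ref{eqn_right}) and (\ref{eqn_left}).

Finally, the mean value theorem for integrals gives a point $\xi$ between $q$ and $p$ with
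\[
K(p)=\int_q^p\frac{s-q}{s(1-s)}\,ds=\frac{(p-q)^2}{2\xi(1-\xi)}>0 .
\]
As $\epsilon\to0+$, we have $\xi\to q$ and $|p-q|/\epsilon\to H'(1)$. Therefore $\epsilon^2/K(p)\to2q(1-q)/H'(1)^2$, which is (\ref{eqn_limit}) by (\ref{eqn_H}).

\section{Proof of Lemma \ref{lem_sample}}\label{app_sample}

Adding (\ref{eqn_right}) and (\ref{eqn_left}) gives (\ref{eqn_two}). For $\epsilon\geq1$, the bound (\ref{eqn_right}) alone suffices, because $\hat d>0$ almost surely. A pair with $d=0$ has $\hat d=0$ and is estimated exactly. So the probability that some pair fails is at most $\binom n2e^{-k\epsilon^2/G}\leq\delta$.

\section{Proof of Lemma \ref{lem_conv}}\label{app_conv}

Keep $u$, $p$ and $N$ from Appendix \ref{app_bounds}. Almost surely no $u_j$ equals $p$. By the definition of a sample $q$-quantile, the left tail event then forces $N\geq qk$, and the right tail event forces $N\leq qk$. Each event therefore lies in the union of the boxes with $(N-qk)(q-p)\geq0$.

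The image of this union lies in the unit cube, so by (\ref{eqn_factor}) the union has volume at most $e^{-kK(p)}$. Summing over both tails and all pairs bounds the failure probability by $n(n-1)e^{-k\epsilon^2/G}\leq\delta$.

\end{document}
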